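\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\err}{err}

\title{Coarsening Conditional Causal Effects in MPDAGs:\\
Worst-Case Bounds for a Single Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

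\begin{document}
\maketitle

\begin{abstract}
A causal effect that is not identifiable in a maximally oriented partially
directed acyclic graph (MPDAG) can become identifiable after conditioning on
covariates. We ask how few subgroups these covariates can be merged into if
all DAGs in the class must still agree on the subgroup effects, up to an
average total variation error $\eps$. We consider a single treatment and take
the worst case over distributions with strict overlap and finite state spaces
of any size. The answer, for every such MPDAG, depends on a partial order on
the $n$ possible total effects. For fixed overlap and fixed $\eps$ below an
explicit threshold, the number of subgroups is exponential in the width of
this order. With $k$ undirected edges at the treatment, the worst case is
$2^{\Theta(2^k/\sqrt{k})}$. The threshold tends to one as the overlap
requirement weakens. For a fixed graph and $\eps\to0$, the number has order
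$\eps^{-(n-1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Researchers often cannot tell whether a covariate is a cause or a consequence
of treatment. For example, does a training program raise earnings? If
motivation is measured around the time of enrollment, it may be a confounder
or a mediator, and the two readings give different total effects. Yet both
can give the same effect among people with a given level of motivation. With
many such covariates, this approach yields one effect for every covariate
profile. We study whether these effects can be merged into a short table of
subgroups without bringing the ambiguity back.

We suppose that there are no latent variables and that the causal directed
acyclic graph (DAG) is known up to an MPDAG (Meek, 1995). Perkovi\'c (2020)
characterizes when a total effect is identifiable in this setting, and Guo and
Perkovi\'c (2021) list the possible total effects when it is not. LaPlante and
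Perkovi\'c (2025) give a complete algorithm for identifying the conditional
effect $f(\mb y\mid do(\mb x),\mb z)$. Their algorithm can succeed where the
total effect is not identifiable, but it conditions on the exact value of
$\mb Z$.

There is a classical reason to hope for more. Take the MPDAG with edges $X-Z$
and $X\to Y\gets Z$, where $X$ is binary. However large the vector $Z$ is, it
suffices to condition on the propensity score (Rosenbaum and Rubin, 1983). In
practice, a few strata of this score remove most of the bias (Cochran, 1968;
Rosenbaum and Rubin, 1984).

Other research treats neighboring questions. Ghosh and Rothenh\"ausler (2025)
reweight a population until several candidate adjustment sets give the same
average effect. Their output is one population, whereas we need subgroups that
cover everyone. Ou and Nabi (2026) study the bias from discretizing variables
in a functional that is already identified. In information theory, Tal (2017)
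and Kartowsky and Tal (2017) find the worst-case power law for the information
lost by quantizing an arbitrary family of $n$ distributions. The
interventional distributions in an MPDAG are not an arbitrary family, and we
show that $n$ alone does not determine the cost at a fixed accuracy. We know
of no earlier bounds on the number of subgroups in terms of the graph.

We give lower and upper bounds for a single treatment, in the worst case over
finite state spaces and distributions with strict overlap. They hold in every
MPDAG in which the conditional effect is identifiable and the total effect is
not. Our main result (Theorem~\ref{thm:width}) concerns a fixed error below a
threshold that depends on the overlap. It shows that the number of bits needed
to name a subgroup has the order of the largest antichain among certain
reduced parent sets of the treatment. Hence the number of subgroups can be
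doubly exponential in the number of covariates. In Example~\ref{ex:clique},
eight vector-valued covariates require more than $10^{10}$ subgroups for an
error of one percent. Our second result (Theorem~\ref{thm:exponent}) gives the
exact exponent as the error vanishes.

Section~\ref{sec:prelims} states the problem. Sections~\ref{sec:fixed}
and~\ref{sec:vanishing} treat fixed and vanishing error, and
Section~\ref{sec:discussion} discusses limitations. The appendices contain
the full proofs.

\section{Preliminaries}\label{sec:prelims}

\textbf{Graphs.}
A completed partially directed acyclic graph (CPDAG) $\C$ represents a Markov
equivalence class $[\C]$ of DAGs on a node set $\mb V$. An MPDAG $\G$
represents the subclass $[\G]\subseteq[\C]$ that agrees with some known edge
orientations. An edge is directed in $\G$ exactly when all DAGs in $[\G]$
orient it the same way. A path $\langle V_0,\dots,V_r\rangle$ is
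\emph{possibly causal} if the graph has no edge $V_i\gets V_j$ with $i<j$. We
allow paths of length zero. A \emph{clique} is a possibly empty set of
pairwise adjacent nodes. We write $\Pa$ and $\An$ for parents and ancestors,
$\perp_d$ for d-separation, and $\D_{\underline X}$ for $\D$ without the edges
out of $X$.

\medskip\noindent\textbf{Densities and Overlap.}
Variables take finitely many values, with no bound on how many. Unless we say
otherwise, a density $f$ is positive and factorizes according to the DAGs in
$[\G]$. Fix a treatment $X$ and a value $x$. For $\D\in[\G]$, the density of
$\mb V\setminus\{X\}$ under $do(x)$ is
\[
Q_\D(\mb v)=f(x,\mb v)\,/\,f(x\mid\pa(x,\D)).
\]
For $0<\delta<1/2$, we say that $f$ has \emph{$\delta$-overlap} if
$f(x'\mid\pa(x,\D))\ge\delta$ for all values $x'$ of $X$, all $\D\in[\G]$, and
all parent values of positive probability. Logarithms are natural unless
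marked, and $\Ent$ denotes entropy.

\medskip\noindent\textbf{Setting.}
An effect is \emph{identifiable} in $\G$ if all DAGs in $[\G]$ give it the
same value for every compatible positive density, discrete or not. Throughout,
$\{X\}$, $\mb Y$, and $\mb Z$ are pairwise disjoint, and
\begin{equation}\label{eq:rule2}
(\mb Y\perp_d X\mid\mb Z)_{\D_{\underline X}}\qquad\text{for all }\D\in[\G].
\end{equation}
By Rule 2 of the do calculus (Pearl, 2009), the effect of $X$ on $\mb Y$ given
$\mb Z$ is then identified as $f(\mb y\mid x,\mb z)$. Conversely,
\eqref{eq:rule2} holds whenever this conditional effect is identifiable and
the total effect is not (Lemma~\ref{lem:lp}). So the setting covers every case
in which conditioning is what identifies the effect of $X$.

\medskip\noindent\textbf{Subgroups and Their Error.}
A \emph{stratification} is a function $S=h(\mb Z)$, and its values are the
\emph{subgroups}. An analyst reports one outcome density $\kappa(\mb y\mid s)$
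for each subgroup. The error of the best report under the least favorable DAG
is
\begin{equation}\label{eq:err}
\err(f,h)=\min_\kappa\max_{\D\in[\G]}\ \sum_s Q_\D(s)\cdot\frac12\sum_{\mb y}
\big|Q_\D(\mb y\mid s)-\kappa(\mb y\mid s)\big|.
\end{equation}
The error is zero exactly when all DAGs agree on $f(\mb y\mid do(x),s)$, as
they do for $S=\mb Z$.

\begin{definition}[Number of Subgroups]\label{def:M}
For $0<\eps<1$, let $M(\eps,\delta)$ be the least $m$ with the following
property. For all finite state spaces, every density $f$ with $\delta$-overlap,
and every $x$, some stratification $h$ with at most $m$ values has
$\err(f,h)\le\eps$.
\end{definition}

Like a propensity score, $h$ may depend on $f$. Thus, our lower bounds hold
even with unlimited data and computation.

\section{Subgroups at a Fixed Error}\label{sec:fixed}

We first define the graphical quantities in our bounds. We then state the main
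result and consider special cases and examples.

\subsection{Cores of Parent Sets}

Let $\C$ be the CPDAG of the DAGs in $[\G]$. Let $\mb R=\Pa(X,\C)$, let $\mb N$
be the set of nodes joined to $X$ by an undirected edge in $\C$, and let $\Hg$
be the subgraph of $\C$ induced by $\mb N$. The graph $\Hg$ is undirected and
chordal. For each $\D\in[\G]$, we have $\Pa(X,\D)=\mb R\cup\mb K_\D$ for a
clique $\mb K_\D$ of $\Hg$ (Lemma~\ref{lem:cpdag}). Some nodes of this clique
may be irrelevant to $\mb Y$, and we remove them as follows.

\begin{definition}[Exits and Cores]\label{def:core}
A node of $\mb N$ is an \emph{exit} if $\C$ has a possibly causal path from it
to $\mb Y$ with no other node in $\mb N\cup\{X\}$. The \emph{core} $\mb K^*$ of
$\mb K\subseteq\mb N$ consists of the nodes of $\mb K$ from which $\Hg$ has a
path to an exit with no other node in $\mb K$. Let
\[
\A=\{\mb K_\D^*:\D\in[\G]\},\qquad n=|\A|.
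\]
The \emph{width} $w$ is the size of a largest antichain in $\A$, that is, of a
largest subfamily in which no set contains another.
\end{definition}

Two DAGs have the same core exactly when they give the same total effect for
all densities (Theorem~\ref{thm:exponent}). So the cores label the possible
effects that Guo and Perkovi\'c (2021) enumerate. Liu et al.\ (2020) use a
related reduction of parent sets. What matters below is how the cores are
ordered by inclusion.

\subsection{The Bounds}

Define the threshold
\begin{equation}\label{eq:eps0}
\eps_0(\delta)=\max_{q\in\{3,4,\dots\}}\Big(1-\frac2q\Big)
\frac{1-2\delta}{1-2\delta+q^8\delta}.
\end{equation}
It is positive for every $\delta<1/2$, and it tends to $1$ as $\delta\to0$.

\begin{theorem}[Width Determines the Number of Subgroups]\label{thm:width}
Let $\G$, $X$, $\mb Y$, and $\mb Z$ satisfy \eqref{eq:rule2}, let
$0<\delta<1/2$, and let $0<\eps<1$. Then
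\begin{align}
\log\big(M(\eps,\delta)+1\big)&\ \ge\ 2\delta^6\big(\eps_0(\delta)-\eps\big)^2\,w
\qquad\text{if }\eps<\eps_0(\delta),\label{eq:lower}\\
\log M(\eps,\delta)&\ \le\ \frac{\log(2/(\delta\eps))}{\delta\eps^2}\,w.
\label{eq:upper}
\end{align}
Thus, for fixed $\delta$ and $\eps<\eps_0(\delta)$, we have
$\log(M+1)=\Theta(w)$, with constants that do not depend on $\G$, $\mb Y$, or
$\mb Z$.
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:fixed}. Each $Q_\D$ reweights the
treated population by an inverse propensity score. Along a chain of cores,
these weights form a bounded martingale, so a bounded number of them
approximate the rest. Covering $\A$ by $w$ chains gives \eqref{eq:upper}.

For \eqref{eq:lower}, we assign a secret to each core in a largest antichain
and split it into additive shares among the nodes of that core, as in the
secret sharing of Ito et al.\ (1987). All secrets relate to treatment through
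one hidden bit, which keeps the overlap constant. The difficulty is that each
secret must travel to $\mb Y$, possibly through the other cores, without
telling those cores anything about treatment. We use chordality to arrange
this. A good stratification must then be correlated with $w$ martingale
differences, which takes $\Omega(w)$ bits.
\end{proof}

Since $\eps_0(\delta)\to1$, even an error of $0.99$ requires $2^{\Omega(w)}$
subgroups for some fixed $\delta>0$. Note also that the bounds do not involve
$\mb Z$. A better choice of the conditioning set cannot avoid them.

\subsection{Special Cases}

We first find the worst graphs with a given amount of uncertainty at the
treatment.

\begin{corollary}[Worst MPDAG]\label{cor:worst}
Fix $\delta$ and $\eps<\eps_0(\delta)$. Consider all $\G$, $X$, $\mb Y$, and
$\mb Z$ that satisfy \eqref{eq:rule2} and in which $X$ has $k$ undirected edges
in $\G$. As $k\to\infty$, the largest value of $M(\eps,\delta)$ among them is
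$2^{\Theta(2^k/\sqrt k)}$.
\end{corollary}

The proof of \eqref{eq:lower} uses an outcome with many values. If the outcome
is binary and $h$ may depend on its mechanism, then $\lceil1/(2\eps)\rceil$
subgroups suffice, since one can bin the prognostic score $f(Y=1\mid x,\mb z)$
(Hansen, 2008). Propensity strata, however, are formed before the outcome is
examined. Under that requirement, the lower bound returns.

To state this, let $\mb Y=\{Y\}$, where all edges at $Y$ in $\G$ point into
$Y$. Define $M_{\mathrm b}(\eps,\delta)$ as in Definition~\ref{def:M}, with two
changes: $Y$ is binary, and $h$ may depend on $f$ only through the density of
$\mb V\setminus\{Y\}$. The report $\kappa$ may still depend on all of $f$.

\begin{corollary}[Binary Outcome, Outcome-Blind Subgroups]\label{cor:binary}
Suppose that \eqref{eq:rule2} holds, $\mb Y=\{Y\}$, and all edges at $Y$ in
$\G$ point into $Y$. Then $M_{\mathrm b}$ satisfies \eqref{eq:upper}, and for
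$\eps<\delta^2\eps_0(\delta)/2$,
\[
\log\big(M_{\mathrm b}(\eps,\delta)+1\big)\ge
2\delta^6\big(\eps_0(\delta)-2\eps/\delta^2\big)^2\,w.
\]
\end{corollary}

\subsection{Examples}\label{sec:examples}

In each example, $\mb Z=\{Z_1,\dots,Z_k\}$ with $k\ge2$, and $\G$ contains
$X\to Y$ and $X-Z_i\to Y$ for all $i$. So \eqref{eq:rule2} holds, and the cores
are the possible parent sets of $X$. Only the edges within $\mb Z$ differ. The
last two examples give much better constants than \eqref{eq:lower} by direct
calculation.

\begin{example}[Ordered Covariates]\label{ex:chain}
Let $Z_i\to Z_j$ for all $i<j$. The possible parent sets of $X$ are the initial
segments of $\mb Z$, so $n=k+1$ and $w=1$. By \eqref{eq:upper}, the number of
subgroups is bounded in $k$.
\end{example}

\begin{example}[Nonadjacent Binary Covariates]\label{ex:star}
Let there be no edges within $\mb Z$. The possible parent sets are $\emptyset$
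and the singletons. Again $n=k+1$, but now $w=k$.

Let $X$ be a fair bit and $x=1$. Let the bits $\sigma_j=Z_j$ equal $X$
independently with probability $0.7$, and let $Y=(\sigma_1,\dots,\sigma_w)$.
When $X$ has no parents, the interventional density is $\mu=f(\cdot\mid x)$.
When its parent is $Z_j$, it is $\mu$ reweighted by $5/3$ on $\{\sigma_j=0\}$
and by $5/7$ on $\{\sigma_j=1\}$. Given $S$, put $p=\mu(\sigma_j=0\mid S)$ and
$\ell=\frac53p+\frac57(1-p)\le\frac53$. The second DAG changes $p$ to
$p'=5p/(3\ell)$. If the error is at most $\eps$, the triangle inequality gives
\[
\tfrac{20}{21}\,\E_\mu[p(1-p)]=\E_\mu[\ell\,(p'-p)]\le\eps+\tfrac53\eps.
\]
Hence $S$ predicts $\sigma_j$ with error probability
$\E_\mu\min(p,1-p)\le5.6\,\eps$. For $\eps=0.01$, Fano's inequality leaves
$\sigma_j$ less than $0.32$ bits of entropy given $S$. So, in bits, the number
$m$ of subgroups satisfies
\begin{equation}\label{eq:example}
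\log_2m\ge\Ent_\mu(\sigma_1,\dots,\sigma_w)-0.32\,w.
\end{equation}
The entropy here exceeds $0.88k$, and thus $m\ge2^{0.56k}$.
\end{example}

\begin{example}[Adjacent, Unordered Covariates]\label{ex:clique}
Let $Z_i-Z_j$ for all $i\ne j$. Every subset of $\mb Z$ is a possible parent
set, so $n=2^k$ and $w=\binom{k}{\lfloor k/2\rfloor}$. Let
$\mb A_1,\dots,\mb A_w$ be the subsets of size $\lfloor k/2\rfloor$.

Draw a fair bit $U$. Independently, let $X=U$ with probability $0.9$ and
$\sigma_j=U$ with probability $0.75$ for each $j$. Give each node of $\mb A_j$
one bit, where these bits are uniform subject to having parity $\sigma_j$. Let
$Z_i$ be the list of bits it receives, and let $Y=(\sigma_1,\dots,\sigma_w)$.
The graph is complete, so this density is compatible with it. All propensity
scores lie in $[0.1,0.9]$.

The parent set $\mb A_j$ determines $\sigma_j$, which equals $X$ with
probability $0.7$. Its other bits are pure noise. Therefore,
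\eqref{eq:example} applies. Conditioning on $U$ shows that the entropy exceeds
$0.81w$, so $m\ge2^{0.49w}$. For $k=8$, each covariate has $35$ bits, $w=70$,
and $m>10^{10}$.
\end{example}

Both lower bounds persist when a little noise is added to $Y$ to make $f$
positive (Lemma~\ref{lem:limit}). The calculation uses one $\sigma_j$ at a
time, so it also applies to outcome-blind subgroups for a binary outcome.

\section{Subgroups at a Vanishing Error}\label{sec:vanishing}

We now fix the graph and let the error tend to zero. Here every possible effect
contributes, whether or not its core is comparable to the others.

\begin{theorem}[Exact Exponent]\label{thm:exponent}
Let $\G$, $X$, $\mb Y$, and $\mb Z$ satisfy \eqref{eq:rule2}. Two DAGs in
$[\G]$ have the same core if and only if they give the same $Q_\D(\mb y)$ for
all densities. If $n\ge2$, then for all $0<\delta<1/2$ and $0<\eps<1$,
\[
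\frac12\left(\frac{\delta(1-2\delta)}{60(n-1)^2\,\eps}\right)^{n-1}
\le M(\eps,\delta)\le\left(\frac{11}{\eps}\right)^{n-1}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:vanishing}. After a graphical reduction
to $n$ densities, the upper bound is the standard binning of their likelihood
ratios, which are sufficient (Halmos and Savage, 1949). The lower bound ends
with a volume argument, as is usual in quantization (cf.\ Tal, 2017). The
graphical step is to show that every MPDAG admits a density under which the
$n-1$ likelihood ratios vary freely and can be read from $\mb Y$.
\end{proof}

In this sense, the best summary of $\mb Z$ behaves in the worst case like a
score of dimension $n-1$. The propensity score corresponds to $n=2$, while
Example~\ref{ex:clique} has exponent $2^k-1$. Examples~\ref{ex:chain}
and~\ref{ex:star} share the exponent $k$, although at a fixed error one needs
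boundedly many subgroups and the other exponentially many.

\section{Discussion}\label{sec:discussion}

We have asked how far the conditioning in LaPlante and Perkovi\'c (2025) can be
coarsened. For a single treatment, in the worst case over finite densities with
fixed overlap, we find that
\begin{itemize}
\item at a fixed error below $\eps_0(\delta)$, naming a subgroup takes
$\Theta(w)$ bits (Theorem~\ref{thm:width}),
\item at a smaller fixed error, the same holds for outcome-blind subgroups and
a binary outcome whose edges all point into it (Corollary~\ref{cor:binary}),
and
\item at a vanishing error, the number of subgroups has order $\eps^{-(n-1)}$
(Theorem~\ref{thm:exponent}).
\end{itemize}
These results show a use for background knowledge that orients no edge at the
treatment. Learning only the order of the covariates turns
Example~\ref{ex:clique} into Example~\ref{ex:chain}. At a fixed small error,
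this reduces a doubly exponential number of subgroups to a bounded one.

Our bounds have several limitations. They are worst-case bounds, and a
particular density may need far fewer subgroups. The doubly exponential bound
requires covariates with many values, since there are never more subgroups than
values of $\mb Z$. The constants in \eqref{eq:lower} and \eqref{eq:upper} are
far apart, and we do not claim that $\eps_0(\delta)$ is the best threshold.
Finally, we leave open the corresponding question for joint treatments.

\section*{References}
{\small
\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item Andersson, S.~A., Madigan, D., and Perlman, M.~D. (1997). A
characterization of Markov equivalence classes for acyclic digraphs.
\emph{Annals of Statistics}, 25.
\item Cochran, W.~G. (1968). The effectiveness of adjustment by
subclassification in removing bias in observational studies.
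\emph{Biometrics}, 24.
\item Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the
statistical analysis of decomposable graphical models.
\emph{Annals of Statistics}, 21.
\item Ghosh, A. and Rothenh\"ausler, D. (2025). Which covariates to adjust for?
Specification-robust causal inference in observational studies.
arXiv:2505.08729.
\item Guo, F.~R. and Perkovi\'c, E. (2021). Minimal enumeration of all possible
total effects in a Markov equivalence class. \emph{AISTATS}.
\item Halmos, P.~R. and Savage, L.~J. (1949). Application of the Radon--Nikodym
theorem to the theory of sufficient statistics.
\emph{Annals of Mathematical Statistics}, 20.
\item Hansen, B.~B. (2008). The prognostic analogue of the propensity score.
\emph{Biometrika}, 95.
\item Ito, M., Saito, A., and Nishizeki, T. (1987). Secret sharing scheme
realizing general access structure. \emph{IEEE Globecom}.
\item Kartowsky, A. and Tal, I. (2017). Greedy-merge degrading has optimal
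power-law. arXiv:1701.02119.
\item LaPlante, S. and Perkovi\'c, E. (2025). Identifying conditional causal
effects in MPDAGs. arXiv:2507.15842.
\item Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N., and Leimer, H.-G. (1990).
Independence properties of directed Markov fields. \emph{Networks}, 20.
\item Liu, Y., Fang, Z., He, Y., and Geng, Z. (2020). Collapsible IDA:
Collapsing parental sets for locally estimating possible causal effects.
\emph{UAI}.
\item Meek, C. (1995). Causal inference and causal explanation with background
knowledge. \emph{UAI}.
\item Ou, X. and Nabi, R. (2026). Coarsening bias from variable discretization
in causal functionals. arXiv:2602.22083.
\item Pearl, J. (2009). \emph{Causality}, 2nd edition. Cambridge University
Press.
\item Perkovi\'c, E. (2020). Identifying causal effects in maximally oriented
partially directed acyclic graphs. \emph{UAI}.
\item Rose, D.~J., Tarjan, R.~E., and Lueker, G.~S. (1976). Algorithmic aspects
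of vertex elimination on graphs. \emph{SIAM Journal on Computing}, 5.
\item Rosenbaum, P.~R. and Rubin, D.~B. (1983). The central role of the
propensity score in observational studies for causal effects.
\emph{Biometrika}, 70.
\item Rosenbaum, P.~R. and Rubin, D.~B. (1984). Reducing bias in observational
studies using subclassification on the propensity score.
\emph{Journal of the American Statistical Association}, 79.
\item Tal, I. (2017). On the construction of polar codes for channels with
moderate input alphabet sizes. \emph{IEEE Transactions on Information Theory},
63.
\end{description}}

\appendix

\section{Existing Results}\label{app:existing}

Besides the results below, we use the theorems of Dilworth and Sperner, the
inequalities of Fano and Pinsker, and Hoeffding's lemma.

\begin{lemma}[LaPlante and Perkovi\'c, 2025, Theorems 3 and 7 and Lemma 51]
\label{lem:lp}
If the total effect of $X$ on $\mb Y$ is not identifiable in $\G$, then some
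possibly causal path from $X$ to $\mb Y$ starts with an undirected edge. If
such a path exists and the effect given $\mb Z$ is identifiable, then $\mb Z$
d-separates $X$ from $\mb Y$ in $\G_{\underline X}$. This d-separation implies
\eqref{eq:rule2}.
\end{lemma}

\begin{lemma}[Meek, 1995; Andersson et al., 1997]\label{lem:cpdag}
Each undirected component of a CPDAG $\C$ induces an undirected chordal graph,
and its nodes have the same parents in $\C$. The DAGs in $[\C]$ are obtained by
orienting the components independently, each without directed cycles or
unshielded colliders.
\end{lemma}

\begin{lemma}[Rose et al., 1976]\label{lem:lexbfs}
In a connected chordal graph, lexicographic breadth-first search from any node
gives an order in which the earlier neighbors of each node form a clique.
\end{lemma}

\begin{lemma}[Lauritzen et al., 1990]\label{lem:moral}
In a DAG $\D$, we have $\mb A\perp_d\mb B\mid\mb C$ if and only if $\mb C$
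separates $\mb A$ from $\mb B$ in the moral graph on
$\An(\mb A\cup\mb B\cup\mb C,\D)$. Separation in the moral graph on any
ancestral set implies conditional independence under every density, positive
or not, that factorizes according to $\D$.
\end{lemma}

\section{General Results on Cores}\label{app:cores}

\subsection{Graphical Results}

By Lemmas~\ref{lem:cpdag} and~\ref{lem:lexbfs}, applied to a search from $X$,
there are a DAG $\D^0\in[\C]$ and an order $N_1,N_2,\dots$ of $\mb N$ such that
\begin{equation}\label{eq:D0}
\Pa(X,\D^0)=\mb R,\qquad\Pa(N_i,\D^0)=\mb R\cup\{X\}\cup\mb B_i.
\end{equation}
Here $\mb B_i$ is the set of earlier neighbors of $N_i$ in $\Hg$, and it is a
clique. The DAG $\D^0$ need not be in $[\G]$. We use it only to describe
observational densities and d-separations.

For subsets of $\mb N$, write $\mb A\preceq\mb B$ if every path in $\Hg$ from
$\mb A$ to an exit contains a node of $\mb B$. This relation is transitive, and
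it holds when $\mb A\subseteq\mb B$.

\begin{lemma}\label{lem:cores}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item A node of $\mb N$ is an exit if and only if $\D^0$ has a directed path
from it to $\mb Y$ with no other node in $\mb N$.
\item $\mb K^*\preceq\mb K\preceq\mb K^*$ for all $\mb K\subseteq\mb N$, and
$\preceq$ is a partial order on $\A$.
\item Let $\mb A$ be a clique of $\Hg$, and let $\mb C$ be a nonempty connected
set in $\Hg-\mb A$ that contains a neighbor of each node of $\mb A$. Then some
node of $\mb C$ is adjacent to all of $\mb A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Such a directed path avoids $X$ by \eqref{eq:D0} and is possibly causal in
$\C$. Conversely, take a shortest path as in the definition of an exit, and
suppose it has positive length. It is unshielded, since a shortcut would also
be possibly causal. Its second node is not in $\mb R\cup\mb N\cup\{X\}$, so by
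\eqref{eq:D0} its first edge points forward in $\D^0$. A collider on it in
$\D^0$ would be unshielded and would give a backward edge in $\C$. Hence the
path is directed in $\D^0$.

(ii) We have $\mb K^*\subseteq\mb K$. On any path from $\mb K$ to an exit, the
last node in $\mb K$ belongs to $\mb K^*$. Now let $\mb A\preceq\mb B\preceq\mb A$
be cores and let $A\in\mb A$. Take a path from $A$ to an exit with no other
node in $\mb A$. It contains some $B\in\mb B$, and its subpath from $B$ meets
$\mb A$. So $B=A$. Thus $\mb A\subseteq\mb B$, and by symmetry $\mb A=\mb B$.

(iii) This is a standard property of chordal graphs. Choose $C_0\in\mb C$ with
the most neighbors in $\mb A$, and suppose it is not adjacent to $A\in\mb A$.
Take a shortest path $\langle C_0,\dots,C_r\rangle$ within $\mb C$ to a
neighbor of $A$. By the choice of $C_0$, some $B\in\mb A$ is adjacent to $C_0$
but not to $C_r$. If $C_i$ is the last neighbor of $B$ on the path, then
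$B,C_i,\dots,C_r,A$ form a chordless cycle of length at least four. This is a
contradiction.
\end{proof}

\subsection{Reduction to Cores}

In this subsection, $f$ has $\delta$-overlap but may have zeros. We set
$Q_\D(\mb v)=0$ when $f(x,\mb v)=0$. Write $\mu=f(\cdot\mid x)$. For any subset
$\mb B$ of a set $\Pa(X,\D)$ with $\D\in[\G]$, define the weight
\[
W_{\mb B}=\frac{f(x)}{f(x\mid\mb B)}=\frac{f(\mb B)}{f(\mb B\mid x)}.
\]
The first form and overlap give the bounds below, and summing the second form
gives the last identity:
\begin{equation}\label{eq:weights}
Q_\D=W_{\Pa(X,\D)}\,\mu,\qquad\delta\le W_{\mb B}\le1/\delta,\qquad
\E_\mu[W_{\mb B'}\mid\mb B]=W_{\mb B}\ \text{ for }\mb B\subseteq\mb B'.
\end{equation}

\begin{lemma}[Reduction]\label{lem:reduction}
There is a set $\mb Z'\subseteq\mb Z$, not depending on $f$, such that for
every $\D\in[\G]$ with core $\mb A$,
\[
\E_\mu[W_{\Pa(X,\D)}\mid\mb Y,\mb Z']=\E_\mu[W_{\mb R\cup\mb A}\mid\mb Y,\mb Z']
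=\E_\mu[W_{\mb R\cup\mb A}\mid\mb Z']=:L_{\mb A}.
\]
Thus $Q_\D(\mb y,\mb z')=L_{\mb A}(\mb z')\,\mu(\mb y,\mb z')$. Further,
$L_{\mb A}$ depends only on the density of $\mb V\setminus\mb Y$.
\end{lemma}

\begin{proof}
Let $\D^m$ be the moral graph of $\D^0$ on $\An(\mb N\cup\{X\}\cup\mb Y,\D^0)$.
Let $\Gamma$ be the set of nodes that $\D^m$ connects to $\mb Y$ by paths
avoiding $\mb Z\cup\{X\}$. Let $\mb Z'$ be the set of nodes of $\mb Z$ with a
neighbor in $\Gamma$. Fix $\D\in[\G]$, and write
$\mb P=\Pa(X,\D)=\mb R\cup\mb K$ and $\mb A=\mb K^*$.

\textbf{Step 1: $\Gamma$ and $\mb P$ are disjoint.}
The set $\{X\}\cup\mb Y\cup\mb Z$ has the same ancestors in $\D$ and in
$\D_{\underline X}$. The two moral graphs on these ancestors differ only in
edges at $X$, and in both $X$ is adjacent to all of $\mb P$. So by
\eqref{eq:rule2} and Lemma~\ref{lem:moral}, every path from $\mb P$ to $\mb Y$
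in either graph meets $\mb Z\cup\{X\}$. Hence $\mb P\cap\mb Y=\emptyset$, and
$\mb Y\perp_d\mb P\setminus\mb Z\mid\mb Z\cup\{X\}$ in $\D$ and therefore in
$\D^0$.

The same separation then holds in the moral graph of $\D^0$ on
$\An(\mb P\cup\{X\}\cup\mb Y\cup\mb Z,\D^0)$. Add the missing nodes of $\mb N$
to this ancestral set in their order. By \eqref{eq:D0}, the parents of each
added node are present and already pairwise adjacent in the moral graph. Its
children are absent. So any path through the added node can be shortened to
avoid it, and the separation persists. The final graph contains $\D^m$, which
proves the claim. Since $\mb Z'\cup\{X\}$ separates $\Gamma$ from the other
nodes of $\D^m$,
\begin{equation}\label{eq:ci1}
\mb Y\ind\mb P\mid\mb Z'\quad\text{under }\mu.
\end{equation}

\textbf{Step 2: Removing the nodes outside the core.}
Let $\Omega$ be the set of nodes that $\Hg$ connects to $\mb K\setminus\mb A$
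by paths avoiding $\mb A$. As $\mb K\preceq\mb A$, this set contains no exit,
and so no node of $\mb Y$.

Let $V\in\Omega$, and let $V'\notin\mb N$ be a child of $V$ in $\D^0$. By
\eqref{eq:D0} and acyclicity, $V'$ is not an ancestor of $\mb N\cup\{X\}$. Nor
is it an ancestor of $\mb Y$, since $V$ would then be an exit by
Lemma~\ref{lem:cores}(i). So all children of $V$ that are nodes of $\D^m$ lie
in $\mb N$. Since each $\mb B_i$ is a clique, every neighbor of $V$ in $\D^m$
is a neighbor in $\Hg$ or belongs to $\mb R\cup\{X\}$. It therefore lies in
$\Omega\cup\mb A\cup\mb R\cup\{X\}$.

By Step 1, $\Gamma$ avoids $\mb A\cup\mb R\cup\{X\}$. Each of its nodes is
connected to $\mb Y$ within $\Gamma$, so $\Gamma$ also avoids $\Omega$. Each
node of $\mb Z'$ has a neighbor in $\Gamma$, so $\mb Z'$ avoids $\Omega$ too.
Thus,
\begin{equation}\label{eq:ci2}
\mb K\setminus\mb A\ind(\mb Y,\mb Z')\mid\mb R\cup\mb A\quad\text{under }\mu.
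\end{equation}
The first equality in the lemma follows from \eqref{eq:ci2} and
\eqref{eq:weights}, and the second from \eqref{eq:ci1}. The last claim holds
since $\mb P\cap\mb Y=\emptyset$.
\end{proof}

\begin{lemma}[Binning]\label{lem:binning}
Let $\nu=L\mu$ be a density, where $L$ is a positive function of $\mb Z'$. Put
$\rho_{\mb A}=L_{\mb A}/L$. If $S=h(\mb Z')$, then
\[
\err(f,h)\le\tfrac12\max_{\mb A\in\A}\E_\nu\big|\rho_{\mb A}-\E_\nu[\rho_{\mb A}\mid S]\big|.
\]
\end{lemma}

\begin{proof}
Take $\kappa(\mb y\mid s)=\nu(\mb y\mid s)$. By Lemma~\ref{lem:reduction}, if
$\D$ has core $\mb A$, then
\[
Q_\D(s,\mb y)-Q_\D(s)\kappa(\mb y\mid s)=
\E_\nu\big[(\rho_{\mb A}-\E_\nu[\rho_{\mb A}\mid S])\,\mb 1\{S=s,\mb Y=\mb y\}\big].
\]
Now sum the absolute values.
\end{proof}

\begin{lemma}[Limits]\label{lem:limit}
Let $f$ be a limit of positive densities with $\delta$-overlap on fixed state
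spaces. If each of them has a stratification with at most $m$ values and error
at most $\eps$, then so does $f$.
\end{lemma}

\begin{proof}
There are finitely many stratifications up to relabeling, and the reports form
a compact set. So along a subsequence, $h$ is constant and $\kappa$ converges.
Each $Q_\D$ converges as well. This is clear where $f(x,\mb v)>0$, and
elsewhere it follows from the bound $Q_\D(\mb v)\le f(x,\mb v)/\delta$ along
the sequence. Pass to the limit in
$\frac12\sum|Q_\D(s,\mb y)-Q_\D(s)\kappa(\mb y\mid s)|\le\eps$.
\end{proof}

\subsection{Constructing Densities}

A \emph{token system} is a finite collection of $\mathbb Z_q$-valued variables,
called tokens, together with a joint density $g$ of the tokens and a binary
$X$. We require $\delta\le g(x\mid\text{all tokens})\le1-\delta$. Each token
has a \emph{carrier}, which is a nonempty connected set of nodes in $\Hg$. We
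identify each node of $\mb N$ with the list of tokens that it carries.

The density $g$ need not be compatible with $\G$. We repair this with the usual
Markov extension of clique marginals (see Dawid and Lauritzen, 1993).

\begin{lemma}[Realization]\label{lem:realize}
For every token system, there is a density $f$, possibly with zeros, that is
compatible with $\G$, has $\delta$-overlap, makes $\mb R$ constant, and
satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $f$ and $g$ agree on $\{X\}\cup\mb B$ for each clique $\mb B$ of $\Hg$.
In particular, all copies of a token are almost surely equal.
\item A token whose carrier contains an exit is almost surely a function of
$\mb Y$.
\item $\Ent_f(\text{tokens}\mid X=x)\ge\Ent_g(\text{tokens}\mid X=x)$.
\item $f$ is a limit of positive compatible densities with $\delta$-overlap.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $X$ from $g$, and draw each $N_i$ in turn from $g(N_i\mid X,\mb B_i)$. Let
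every other node be the list of the values of its parents in $\D^0$. The
resulting $f$ factorizes according to $\D^0$. The nodes of $\mb R$ have no
ancestors in $\mb N\cup\{X\}$, so they are constant.

A clique with last node $N_i$ lies in $\mb B_i\cup\{N_i\}$, and $\mb B_i$ is a
clique of earlier nodes. Induction on $i$ gives the first claim of (i), and
shows that the conditionals are used only where they are defined. Copies of a
token agree along each edge of its connected carrier, which gives the second
claim. Overlap follows from (i), since each $\mb K_\D$ is a clique. Claim (ii)
follows from Lemma~\ref{lem:cores}(i). For (iii), use (i) and the chain rule:
\[
\Ent_f(\mb N\mid X=x)=\sum_i\Ent_g(N_i\mid\mb B_i,X=x)\ge\Ent_g(\mb N\mid X=x).
\]

For (iv), mix $g$ with the uniform density on the product of the state spaces
of $\{X\}\cup\mb N$, giving the latter weight $\tau$. The mixture still has
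$\delta\le g(x\mid\mb N)\le1-\delta$. Repeat the construction, and mix the
conditionals of the other nodes with uniform densities in the same way. The
result is positive and has $\delta$-overlap by the argument for (i). As
$\tau\to0$, it converges to $f$ on the support of $f$, and hence everywhere.
\end{proof}

Constant nodes are only a convenience. Our lower bounds hold for any variable
$S$ with $m$ values, so an independent coin can be appended to each such node.

\section{Proofs for Section~\ref{sec:fixed}: Fixed Error}\label{app:fixed}

We prove Theorem~\ref{thm:width} and its corollaries first. The two lemmas
behind the lower bound follow.

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\textbf{Upper bound.}
By Dilworth's theorem, $\A$ is a union of $w$ chains under inclusion. Let
$\|\cdot\|$ be the norm of $L^2(\mu)$, and put
$v(\mb A)=\|W_{\mb R\cup\mb A}\|^2$. By \eqref{eq:weights}, we have
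$1\le v(\mb A)\le1/\delta$. For $\mb A\subseteq\mb B$, we also have
\[
\|L_{\mb B}-L_{\mb A}\|^2\le\|W_{\mb R\cup\mb B}-W_{\mb R\cup\mb A}\|^2
=v(\mb B)-v(\mb A).
\]
Split each chain into groups by the value of $\lfloor(v(\mb A)-1)/\eps^2\rfloor$.
This gives at most $1/(\delta\eps^2)$ groups per chain. Pick one core $\mb B$
from each group, and let $S$ list the numbers $\lfloor L_{\mb B}/\eps\rfloor$.
Each number has at most $2/(\delta\eps)$ values. Every $L_{\mb A}$ is within
$2\eps$ in norm of a function of $S$, and hence within $2\eps$ of
$\E_\mu[L_{\mb A}\mid S]$. Lemma~\ref{lem:binning} with $\nu=\mu$ gives
\eqref{eq:upper}.

\textbf{Lower bound.}
If $w=1$, then \eqref{eq:lower} holds since $2\delta^6<\log2$. Otherwise, let
$q$ attain the maximum in \eqref{eq:eps0}, and take $f$, $Q_j$, and $\varphi_j$
from Lemma~\ref{lem:hard}. By Lemma~\ref{lem:limit}, there are an $S$ with at
most $m=M(\eps,\delta)$ values and a report $\kappa$ with error at most $\eps$.
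Discard values with $\mu(s)=0$, and put
\[
\ell_j(s)=Q_j(s)/\mu(s)\in[\delta,1/\delta],\qquad
\pi(s,\mb y)=\min\{\mu(s)\kappa(\mb y\mid s),\ \delta^{-2}\mu(s,\mb y)\}.
\]
By \eqref{eq:weights},
$Q_j(s,\mb y)\le\mu(s,\mb y)/\delta\le\ell_j(s)\,\delta^{-2}\mu(s,\mb y)$. So
\[
\min\{Q_j(s,\mb y),\ Q_j(s)\kappa(\mb y\mid s)\}\le\ell_j(s)\pi(s,\mb y).
\]
The mass by which $Q_j$ exceeds the left side is the total variation distance
in \eqref{eq:err}, which is at most $\eps$. Since $0\le\varphi_j\le1$,
\[
\E_{Q_j}\varphi_j\le\eps+\sum_{s,\mb y}\pi(s,\mb y)\ell_j(s)\varphi_j(\mb y).
\]
Average over $j$ and apply Lemmas~\ref{lem:hard} and~\ref{lem:compress}. This
gives
\[
\eps_0(\delta)\le\eps+\delta^{-3}\sqrt{\log(m+1)/(2w)},
\]
which rearranges to \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Put $b=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$. The graph in
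Example~\ref{ex:clique} has $w=b$. By Theorem~\ref{thm:width}, it remains to
show that always $w\le2b$. The cliques $\mb K_\D$ differ only in $k$ nodes, so
by the theorems of Sperner and Dilworth, $b$ chains cover them.

Let $\mb K$ lie in one of these chains, let $\mb K'$ be the largest set in that
chain, and suppose their cores differ. If $(\mb K')^*\subseteq\mb K$, then
$\mb K\preceq\mb K'\preceq\mb K$, and the cores are equal by
Lemma~\ref{lem:cores}(ii). So some node lies in $(\mb K')^*\setminus\mb K$.
This node is adjacent to all of $\mb K$ and has a path to an exit that avoids
$\mb K$. Hence $\mb K^*=\mb K$. Thus, the cores arising from one chain form a
chain together with at most one further set, and $w\le2b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
The stratification that proves \eqref{eq:upper} depends only on the density of
$\mb V\setminus\{Y\}$, by Lemma~\ref{lem:reduction} and since $Y$ is never a
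parent of $X$.

For the lower bound, we may assume $w\ge2$. Take $f$, $Q_j$, and $\varphi_j$ as
above, and positive densities $f_\tau\to f$. For each $j$, replace the outcome
in $f_\tau$ by a bit that equals one with probability
$(1-\tau)\varphi_j(Y)+\tau/2$. As $Y$ has no children in any DAG of $[\G]$, the
result is a positive compatible density with the same marginal on
$\mb V\setminus\{Y\}$. So a single $S$ with at most $M_{\mathrm b}$ values
serves all $j$. Passing to the limit as in Lemma~\ref{lem:limit}, we obtain
reports $\kappa_j$ with
\[
\sum_sQ_i(s)\big|\E_{Q_i}[\varphi_j\mid s]-\kappa_j(s)\big|\le\eps
\qquad\text{for all }i,j.
\]
Use this with $i=j$ and $i=1$, together with $Q_j(s)\le\delta^{-2}Q_1(s)$:
\[
\E_{Q_j}\varphi_j\le2\eps/\delta^2+\sum_sQ_j(s)\,\E_{Q_1}[\varphi_j\mid s].
\]
The last sum equals $\sum_{s,y}\pi(s,y)\ell_j(s)\varphi_j(y)$ for
$\pi(s,y)=\mu(s)Q_1(y\mid s)\le\delta^{-2}\mu(s,y)$. Lemmas~\ref{lem:hard}
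and~\ref{lem:compress} now finish the proof as before.
\end{proof}

\subsection{Supporting Results}

\begin{lemma}[A Hard Density]\label{lem:hard}
Let $w\ge2$, $q\ge3$, and $\lambda=(1-2\delta)/(1-2\delta+q^8\delta)$. There
are a limit $f$ of positive compatible densities with $\delta$-overlap, DAGs
$\D_1,\dots,\D_w\in[\G]$, and functions $\varphi_j(\mb Y)\in[0,1]$ such that,
with $Q_j=Q_{\D_j}$,
\[
\E_\mu[\varphi_j\mid\varphi_1,\dots,\varphi_{j-1}]=\frac1q,\qquad
\frac1w\sum_{j=1}^w\E_{Q_j}\varphi_j\ge\frac1q+\lambda\Big(1-\frac2q\Big).
\]
\end{lemma}

\begin{proof}
Let $\mb A_1,\dots,\mb A_w$ be an antichain in $\A$, and let $\D_j$ have core
$\mb A_j$. These cores are nonempty cliques of $\Hg$.

\textbf{Step 1: Tokens and carriers.}
For each $j$ and each $A\in\mb A_j$, introduce a token $r_{j,A}$, called a
\emph{share}. Let $\sigma_j=\sum_Ar_{j,A}\in\mathbb Z_q$. We distinguish two
types of index $j$.
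\begin{itemize}
\item \emph{Type I: Some component $\mb C_j$ of $\Hg-\mb A_j$ contains an exit
and a neighbor of each node of $\mb A_j$.} Give $r_{j,A}$ the carrier $\{A\}$.
Add a token $t_j$ with carrier $\mb C_j$. By Lemma~\ref{lem:cores}(iii), there
is a node $C_j\in\mb C_j$ such that $\mb A_j\cup\{C_j\}$ is a clique.
\item \emph{Type II: There is no such component.} Let the carrier of $r_{j,A}$
be a path from $A$ to an exit with no other node in $\mb A_j$. This path exists
since $\mb A_j$ is a core. Write $t_j=\sigma_j$.
\end{itemize}

We claim that for $i\ne j$, the set $\mb A_i$ misses the carrier of some share
$r_{j,A}$. Pick $A\in\mb A_j\setminus\mb A_i$. For Type I, this proves the
claim. For Type II, suppose $\mb A_i$ meets the carrier of $r_{j,A}$. Then it
meets a component $\mb C$ of $\Hg-\mb A_j$ that contains an exit. Since
$\mb A_i$ is a clique, each of its nodes lies in $\mb C$ or is a node of
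$\mb A_j$ with a neighbor in $\mb C$. By the definition of Type II, some
$A'\in\mb A_j$ has no neighbor in $\mb C$. The carrier of $r_{j,A'}$ consists
of $A'$ and possibly nodes of another component. So it misses $\mb A_i$.

\textbf{Step 2: The density.}
Put $\eta=q^{-8}$. Draw a bit $U$ with
\[
g(U=1)=\theta:=\frac{\eta(1-\delta)}{\eta(1-\delta)+(1-\eta)\delta},\qquad
g(x\mid U=0)=1-\delta,\qquad g(x\mid U=1)=\delta.
\]
Then $g(U=1\mid x)=\eta$ and $(1-\theta)/(1-\eta)=1-\lambda$. Given $U$, draw
the tokens independently of $X$ and independently across $j$, as follows. Draw
$\xi_j$ uniformly from $\mathbb Z_q$. Draw the shares uniformly, subject to
$\sigma_j=\xi_j$ if $U=0$ and to $\sigma_j=0$ if $U=1$. For Type I, set
$t_j=\xi_j$.

Since $X$ depends on the tokens only through $U$, this is a token system. Let
$f$ be given by Lemma~\ref{lem:realize}. By part (ii) of that lemma, every
$t_j$ is a function of $\mb Y$. By part (i), applied to $\mb A_j$ and, for
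Type I, to $\mb A_j\cup\{C_j\}$,
\begin{equation}\label{eq:agree}
\mu(\sigma_j=0)\ge1/q,\qquad\mu(\sigma_j\ne t_j)\le\eta.
\end{equation}

\textbf{Step 3: The possible effects.}
Among the tokens with index $j$, the set $\mb A_j$ carries exactly the shares.
For each $i\ne j$, it carries a proper subset of the shares with index $i$, and
possibly the token $t_i$. Under $g$, these tokens with index $i$ are jointly
uniform given either value of $U$. Therefore,
$f(x\mid\mb A_j)=g(x\mid\sigma_j)$, and
$W_{\mb R\cup\mb A_j}=g(\sigma_j)/g(\sigma_j\mid x)$. This weight equals
$1-\lambda$ when $\sigma_j\ne0$, and it has mean one under $\mu$. So by
Lemma~\ref{lem:reduction}, every function $\varphi$ of $\mb Y$ satisfies
\begin{equation}\label{eq:mixture}
\E_{Q_j}\varphi=(1-\lambda)\E_\mu\varphi+\lambda\,\E_\mu[\varphi\mid\sigma_j=0].
\end{equation}

\textbf{Step 4: The $t_j$ have nearly full entropy.}
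By Lemma~\ref{lem:realize}(iii) and conditioning on $U$ under $g$,
\[
\Ent_\mu(\text{tokens})\ge\sum_j(|\mb A_j|-\eta)\log q.
\]
On the other hand, the tokens with index $j$ are determined by $t_j$,
$\sigma_j$, and all but one share. So
\[
\Ent_\mu(\text{tokens})\le\Ent_\mu(t_1,\dots,t_w)
+\sum_j\Ent_\mu(\sigma_j\mid t_j)+\sum_j(|\mb A_j|-1)\log q.
\]
By \eqref{eq:agree} and Fano's inequality,
$\Ent_\mu(\sigma_j\mid t_j)\le\eta\log(e/\eta)+\eta\log q$. Combining these
bounds gives
\[
w\log q-\Ent_\mu(t_1,\dots,t_w)\le w\eta(1+10\log q)\le2wq^{-6}.
\]
The left side is the sum over $j$ of the expected Kullback--Leibler divergence
of $\mu(t_j\mid t_1,\dots,t_{j-1})$ from the uniform density. Put
$p_j=\mu(t_j=0\mid t_1,\dots,t_{j-1})$. The inequalities of Pinsker and Jensen
give
\begin{equation}\label{eq:pinsker}
\frac1w\sum_j\E_\mu|p_j-1/q|\le q^{-3}.
\end{equation}

\textbf{Step 5: The functions $\varphi_j$.}
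Let $I_j=\mb 1\{t_j=0\}$, and define
\[
\varphi_j=\begin{cases}
I_j/(qp_j)&\text{if }p_j\ge1/q,\\
1-(1-I_j)(1-1/q)/(1-p_j)&\text{if }p_j<1/q.
\end{cases}
\]
Set $\varphi_j=0$ at values of $\mb Y$ with $\mu$-probability zero. Then
$\varphi_j\in[0,1]$ is a function of $\mb Y$ with mean $1/q$ given
$t_1,\dots,t_{j-1}$. This proves the first claim.

Given $t_1,\dots,t_{j-1}$, the difference $\varphi_j-I_j$ does not change sign.
So $\E_\mu|\varphi_j-I_j|=\E_\mu|p_j-1/q|$. By \eqref{eq:agree},
\[
\E_\mu[1-\varphi_j\mid\sigma_j=0]\le q\big(\eta+\E_\mu|p_j-1/q|\big).
\]
By \eqref{eq:pinsker}, the average of the right side over $j$ is at most
$q^{-7}+q^{-2}\le1/q$. The second claim now follows from \eqref{eq:mixture}.
\end{proof}

\begin{lemma}[Few Subgroups Give Little Correlation]\label{lem:compress}
Take $\mu$, $Q_j$, and $\varphi_j$ from Lemma~\ref{lem:hard}. Let $S$ have at
most $m$ values, and put $\ell_j(s)=Q_j(s)/\mu(s)$. Suppose that
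$0\le\pi(s,\mb y)\le\delta^{-2}\mu(s,\mb y)$ and
$\sum_{\mb y}\pi(s,\mb y)\le\mu(s)$. Then
\[
\frac1w\sum_j\sum_{s,\mb y}\pi(s,\mb y)\ell_j(s)\varphi_j(\mb y)
\le\frac1q+\delta^{-3}\sqrt{\frac{\log(m+1)}{2w}}.
\]
\end{lemma}

\begin{proof}
Put $T_s(\mb y)=\sum_j\ell_j(s)(\varphi_j(\mb y)-1/q)$ and
$T=\max\{0,\max_sT_s\}$. Since $\sum_{s,\mb y}\pi(s,\mb y)\ell_j(s)\le1$ for
each $j$, the left side is at most $1/q+\delta^{-2}\E_\mu T/w$.

For fixed $s$, the variable $T_s(\mb Y)$ is a sum of $w$ martingale differences
under $\mu$, each in an interval of length at most $1/\delta$. Hoeffding's
lemma gives $\E_\mu e^{aT_s}\le e^{a^2w/(8\delta^2)}$ for $a>0$. By Jensen's
inequality,
\[
\E_\mu T\le\frac{\log(m+1)}{a}+\frac{aw}{8\delta^2}.
\]
The best $a$ gives $\E_\mu T\le\delta^{-1}\sqrt{w\log(m+1)/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:vanishing}: Vanishing Error}
\label{app:vanishing}

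\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
DAGs with the same core give the same $Q_\D(\mb y)$ by
Lemma~\ref{lem:reduction}. So we may assume $d:=n-1\ge1$.

\textbf{Upper bound.}
Apply Lemma~\ref{lem:binning} with $L=\frac1n\sum_{\mb A}L_{\mb A}$, so that
$\sum_{\mb A}\rho_{\mb A}=n$. Let $S$ list the $n$ nonnegative integers
$\lfloor\rho_{\mb A}/(2\eps)\rfloor$. The error is then at most $\eps$. The sum
of these integers lies in $(n/(2\eps)-n,\ n/(2\eps)]$, so the number of values
of $S$ is at most
\[
n\binom{\lfloor n/(2\eps)\rfloor+d}{d}\le2^d\big(e(1/\eps+1)\big)^d\le(11/\eps)^d.
\]

\textbf{A density for the lower bound.}
By Lemma~\ref{lem:cores}(ii), we can list the cores as $\mb A_0,\dots,\mb A_d$
so that $\mb A_j\preceq\mb A_i$ implies $j\le i$. Only $\mb A_0$ can be empty.
For each $j\ge1$ and each path in $\Hg$ from $\mb A_j$ to an exit, introduce
one share carried by that path. Let $\sigma_j\in\{0,\dots,q-1\}$ be the sum
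modulo $q$ of the shares with index $j$, where $q\ge2$ is chosen below. Put
\[
\beta=\frac{1-2\delta}{2d},\qquad u(\sigma)=1+\beta\,\frac{2\sigma-q+1}{q}.
\]
The function $u$ has average one. Any product of at most $d$ of its values lies
between $(1-\beta)^d$ and $(1-\beta)^{-d}$, and
$(1-\beta)^d\ge\frac12+\delta\ge\delta/(1-\delta)$.

Let $X$ be a fair bit. Given $X=x$, let all shares be independent and uniform.
Given $X\ne x$, multiply this density by $\prod_ju(\sigma_j)$. By the bounds
above, this is a token system. Let $f$ be given by Lemma~\ref{lem:realize}. By
parts (ii) and (iii) of that lemma, the $\sigma_j$ are functions of $\mb Y$,
and they are independent and uniform under $\mu$.

Let $\D$ have core $\mb A_i$. The clique $\mb K_\D$ carries all shares with
index $j$ exactly when $\mb A_j\preceq\mb K_\D$, that is, when
$\mb A_j\preceq\mb A_i$. A proper subset of these shares is uniform given
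either value of $X$. Hence $Q_\D=W_i\,\mu$, where
\[
W_i=\frac12+\frac12\prod_{j\ge1:\ \mb A_j\preceq\mb A_i}u(\sigma_j).
\]
So $W_0=1$. For $i\ge1$, the weight $W_i$ depends only on
$\sigma_1,\dots,\sigma_i$. With $\sigma_1,\dots,\sigma_{i-1}$ fixed, it takes
$q$ values that are at least $\beta/(2q)$ apart. In particular, the $W_i$ are
distinct functions of $\mb Y$. Thus, different cores give different
$Q_\D(\mb y)$ under $f$, and so under nearby positive densities. This proves
the first claim of the theorem.

\textbf{Lower bound.}
By Lemma~\ref{lem:limit}, there are an $S$ with at most $m=M(\eps,\delta)$
values and a report $\kappa$ with error at most $\eps$. Put
$\ell_i(s)=\E_\mu[W_i\mid s]\le1/\delta$. The error bounds for the cores
$\mb A_i$ and $\mb A_0$ give
\begin{align*}
\E_\mu|W_i-\ell_i(S)|
&\le\sum_{s,\mb y}\big|W_i(\mb y)\mu(s,\mb y)-\ell_i(s)\mu(s)\kappa(\mb y\mid s)\big|\\
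&\quad+\sum_{s,\mb y}\ell_i(s)\big|\mu(s)\kappa(\mb y\mid s)-\mu(s,\mb y)\big|
\ \le\ 2\eps+\frac{2\eps}{\delta}\ \le\ \frac{3\eps}{\delta}.
\end{align*}
Put $r=6d\eps/\delta$, and choose $q\ge\beta/r$. By Markov's inequality, with
$\mu$-probability at least $1/2$, we have $|W_i-\ell_i(S)|\le r$ for all
$i\ge1$.

Now fix $s$. Given $\sigma_1,\dots,\sigma_{i-1}$, the event
$|W_i-\ell_i(s)|\le r$ has probability at most $4r/\beta+1/q\le5r/\beta$. So
all $d$ of these events occur with probability at most $(5r/\beta)^d$. A union
bound over $s$ gives $1/2\le m(5r/\beta)^d$. Substituting $r$ and $\beta$
completes the proof.
\end{proof}

\end{document}
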